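# The Substitute Gradient Accelerates the Frank-Wolfe Method: Sharp Primal Rates for the Lu–Freund Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Freund proved that their stochastic Frank-Wolfe method has expected duality gap $O(1/K)$ after $K$ passes over the data. This is also the guarantee for the deterministic Frank-Wolfe method. We ask whether the objective value of the stochastic method converges faster than its duality gap, and we show that it does. For least squares, logistic regression, and all smooth convex losses with bounded fourth derivative, the unmodified method has expected error $\tilde O(1/K^2+r/(nK))$, where $n$ is the sample size and $r$ is the rank of the data matrix. The method thus attains an accelerated rate without momentum, on any compact convex feasible region. For losses of smoothness order $q\in[2,4]$ the first term becomes $K^{-q/2}$. We prove matching lower bounds, up to one logarithm in the rank term. We also show that the duality gap can stay of order $1/K$ in dimension one.

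## 1 Introduction

We study empirical loss minimization with linear prediction,

$$\text{(P):}\qquad P^*=\min_{\beta\in\mathbb R^p}\;P(\beta):=\frac1n\sum_{j=1}^n l_j(x_j^T\beta)+R(\beta).$$

Let $X$ be the matrix with rows $x_j^T$. Put $r:=\operatorname{rank}X\ge1$ and $M:=\sup_{\beta\in\operatorname{dom}R}\|X\beta\|_\infty$.

**Assumption 1.1.**

1. Each $l_j$ is strictly convex, and its derivative $\dot l_j$ is $\gamma$-Lipschitz.
2. $R$ is closed and convex, and $\operatorname{dom}R$ is bounded and contains $0$.

The generalized stochastic Frank-Wolfe method (GSFW) of Lu and Freund [12] calls a linear optimization oracle after every sample that it reads. Its guarantee after $K$ passes is $O(\gamma M^2/K)$. The deterministic method has the same guarantee with only one oracle call per pass. What do the other $n-1$ calls buy?

We show that they can square the accuracy. The size of the gain depends on the rank of $X$ and on the smoothness of the losses beyond second order.

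### 1.1 Smoothness of common losses

**Assumption 1.2.** There are $q\in[2,4]$ and $H\ge0$ such that, for all $j$, all $t\ne0$ and almost all $a$,

$$|\ddot l_j(a+t)-2\ddot l_j(a)+\ddot l_j(a-t)|\le H|t|^{q-2}.$$

**Example 1.1 (General losses).** Assumption 1.1 implies Assumption 1.2 with $q=2$ and $H=2\gamma$. A Lipschitz second derivative gives $q=3$. A fourth derivative bounded by $H$ gives $q=4$.

**Example 1.2 (LASSO and sparse logistic regression).** The least squares loss has $q=4$ and $H=0$. The logistic loss has $q=4$ and $H=1/8$.

### 1.2 The stochastic Frank-Wolfe method with substitute gradient

Let $L(s):=\sum_j l_j(s_j)$. We use the mini-batch form of the method in [12], with batch size $b\in\{1,\dots,n\}$. The basic method has $b=1$.

> **Algorithm 1 (GSFW [12]).** Set $s^0=0$ and $\bar\beta^{-1}=0$. For $i=0,1,\dots$:
>
> 1. Form the substitute gradient $d^i=\frac1nX^T\nabla L(s^i)$.
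> 2. Compute $\tilde\beta^i\in\arg\min_\beta\{(d^i)^T\beta+R(\beta)\}$.
> 3. Draw a uniformly random set $S_i$ of $b$ indices, independently of the past.
> 4. Set $s_j^{i+1}=(1-\eta_i)s_j^i+\eta_i\,x_j^T\tilde\beta^i$ for $j\in S_i$, and $s^{i+1}_j=s^i_j$ otherwise.
> 5. Set $\bar\beta^i=(1-\alpha_i)\bar\beta^{i-1}+\alpha_i\tilde\beta^i$.

Since $d^i$ is updated incrementally, an iteration costs one oracle call, $b$ sample gradients and $O(bp)$ operations. Define

$$m:=\frac nb,\qquad \tau_i:=\frac{\eta_i}m,\qquad \pi_i:=\prod_{t<i}(1-\tau_t),\qquad T_i:=2m+i .$$

We always take $\eta_i\in(0,1]$ and $\alpha_i=\tau_i/(1-\pi_{i+1})$. Both step-size rules of [12] have this form. One uses a constant $\eta_i$. The other, which we call the *standard step-sizes*, is

$$\eta_i=\frac{2m}{2m+i+1},\qquad \alpha_i=\frac{2(2m+i)}{(i+1)(4m+i)} .$$

### 1.3 Related literature

**Frank-Wolfe methods for linear prediction.** The bound in [12] amounts to $O(n/\varepsilon)$ sample gradients, and later comparisons list GSFW at this rate [2, 13, 17]. Négiar et al. [13] give a related method in which $n$ is replaced by a data-dependent constant. That constant is of order $n$ for dense data.

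The closest improvement is due to Xiong and Freund [17]. They assume Lipschitz second derivatives and maintain Taylor models of the gradient. They obtain $O(1/\varepsilon)$ oracle calls and $O(np^2/\sqrt\varepsilon+p^2/\varepsilon)$ further operations. For $q=4$, which covers their convex examples, we show that GSFW needs $\tilde O(1/\varepsilon)$ oracle calls and $\tilde O(np/\sqrt\varepsilon+pr/\varepsilon)$ operations. This removes a factor $p$ from the term in $n$, and no Hessian is formed.

**Sliding and variance reduction.** Conditional gradient sliding [10] attains $O(1/\sqrt\varepsilon)$ passes and $O(1/\varepsilon)$ oracle calls by placing Frank-Wolfe steps inside Nesterov's method. Variance-reduced versions [7, 15] improve the dependence on $n$. These methods need a Euclidean norm, a smoothness constant and an inner loop. GSFW needs none of these.

Among single-loop methods, Sarah Frank-Wolfe [2] uses $\tilde O(n+\sqrt n\,\tilde L\Delta^2/\varepsilon)$ sample gradients. Here $\tilde L$ is a Euclidean smoothness constant and $\Delta$ is the diameter. For an $\ell_1$ ball with $\pm1$ features, $\tilde L\Delta^2=4p\gamma M^2$. In that setting our coefficient of $1/\varepsilon$ is smaller by a factor of at least $\sqrt n$, up to logarithms. We pay an extra term $n/\sqrt\varepsilon$, so our bound does not dominate the variance-reduced bounds in every regime.

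**Rates beyond $1/K$.** Faster rates for the deterministic method are known under conditions on the feasible region or the solution [5, 14, 16]. We impose no such condition. The continuous-time Frank-Wolfe flow is also known to be faster than its discretization [3, 9]. Our result can be read as saying that GSFW inherits the rate of this flow while reading one sample per step.

For averaged stochastic gradient descent, it is known that fluctuations of size $\sqrt\eta$ cause a bias of only $O(\eta)$ under suitable regularity [1, 4]. A similar cancellation drives our analysis, although here the oracle is discontinuous and there is no strong convexity. Two of our tools are borrowed: offset empirical processes [11] and Glaeser's inequality [6].

### 1.4 Contributions

1. We prove that GSFW has expected primal error $\tilde O(K^{-q/2}+(b+r)/(nK))$ (Theorem 3.1). In particular, batches of size up to $r$ do not worsen the bound.
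2. For least squares we remove the logarithms. With a constant step-size, $O((n+r/\varepsilon)\ln(1/\varepsilon))$ sample gradients suffice (Theorem 3.2).
3. For the basic method we show that the smoothness term is exact for every $q$, including a logarithm at $q=4$. The rank term is exact up to a factor $\ln K$ (Theorem 4.1).
4. We show that the duality gap used in [12] can remain of order $1/K$ for one-dimensional least squares (Theorem 4.1). No analysis of that certificate can therefore reveal the acceleration.

### 1.5 Notation

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithms. The norm $\|\cdot\|$ is Euclidean, and $e_j$ is a coordinate vector. We write $\mathbb E_i$ for expectation given everything before $S_i$ is drawn. The Bregman distance is $D_l(a',a):=l(a')-l(a)-\dot l(a)(a'-a)$, and $D_L$ is defined likewise. We use the standard inequality

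$$(\dot l_j(a')-\dot l_j(a))^2\le2\gamma D_{l_j}(a',a).\tag{1}$$

Fix a minimizer $\beta^*$ of (P) and put $s^*:=X\beta^*$. Its optimality condition gives

$$\tfrac1nD_L(X\beta,s^*)\le P(\beta)-P^*.\tag{2}$$

## 2 Perturbed problem, and the substitute gradient as an exact gradient

For a vector of offsets $z\in\mathbb R^n$, consider the perturbed objective

$$P_z(\beta):=\tfrac1nL(X\beta+z)+R(\beta).$$

Define auxiliary iterates by $\beta^0=0$ and $\beta^{i+1}=(1-\tau_i)\beta^i+\tau_i\tilde\beta^i$. Put

$$z^i:=s^i-X\beta^i,\qquad g^i:=X\tilde\beta^i-s^i,\qquad \zeta_j^i:=(m\mathbf 1_{\{j\in S_i\}}-1)\,g_j^i .$$

Then $\|s^i\|_\infty\le M$, $\|g^i\|_\infty\le2M$ and $\mathbb E_i\zeta^i=0$. For $t<i$ define the weights

$$\rho_{t,i}:=\tau_t\prod_{t<u<i}(1-\tau_u),\qquad\text{so that}\qquad\sum_{t<i}\rho_{t,i}=1-\pi_i .$$

**Lemma 2.1 (Perturbation Lemma).** The move from $\beta^i$ to $\beta^{i+1}$ is an exact generalized Frank-Wolfe step on $P_{z^i}$ with step-size $\tau_i$. Moreover,

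$$z^i=\sum_{t<i}\rho_{t,i}\zeta^t,\qquad \beta^{k+1}=\sum_{t\le k}\rho_{t,k+1}\tilde\beta^t=(1-\pi_{k+1})\bar\beta^k .$$

**Proof.** The smooth part of $P_{z^i}$ has gradient $\frac1nX^T\nabla L(s^i)=d^i$ at $\beta^i$. Since $X(\tilde\beta^i-\beta^i)=g^i+z^i$, we have $z^{i+1}=(1-\tau_i)z^i+\tau_i\zeta^i$. Unrolling the recursions gives both sums. The last equality follows by induction from $(1-\pi_{i+1})(1-\alpha_i)=(1-\tau_i)(1-\pi_i)$. ∎

Call the step-sizes *regular* if $\rho_{t,i}\le2\tau_i$ for all $t<i$. Constant step-sizes are regular. So are the standard ones, for which

$$\rho_{t,i}=\frac{2T_t}{T_i(T_i-1)},\qquad \pi_i=\frac{T_0(T_0-1)}{T_i(T_i-1)} .\tag{3}$$

We assume regular step-sizes from now on, and write $\sigma_i:=M\sqrt{\eta_i}$. Regularity implies

$$m\sum_{t<i}\rho_{t,i}^2\le2\eta_i.\tag{4}$$

**Proposition 2.1.** If $u\in\mathbb R^n$ is fixed and $8\eta_iM\|u\|_\infty\le1$, then

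$$\mathbb E\exp\langle u,z^i\rangle\le\exp(8\sigma_i^2\|u\|^2).$$

In particular, $\mathbb E(z_j^i)^4\le C\sigma_i^4$.

**Proof.** Fix $t<i$. Let $\xi_j:=m\rho_{t,i}u_jg_j^t$, and let $\bar\xi$ be the mean of the $\xi_j$. Then $|\xi_j|\le1/2$ and $\rho_{t,i}\langle u,\zeta^t\rangle=\sum_{j\in S_t}(\xi_j-\bar\xi)$. By Lemma A.1 and the bound $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb E_t\,e^{\rho_{t,i}\langle u,\zeta^t\rangle}\le\Big(1+\frac1n\sum_j\xi_j^2\Big)^b\le\exp\big(4m\rho_{t,i}^2M^2\|u\|^2\big).$$

Condition successively and use (4). For the moment bound, take $u=\pm e_j/(8\sigma_i)$. ∎

The next proposition shows that $z^i$ is nearly uncorrelated with every change in $\nabla L$ that a feasible model can produce. Define $u(\beta):=\nabla L(X\beta)-\nabla L(s^*)$ and

$$Z_i:=\frac1n\sup_{\beta\in\operatorname{dom}R}\Big\{|\langle u(\beta),z^i\rangle|-\frac{\|u(\beta)\|^2}{16\gamma}\Big\}\ \ge0 .$$

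For $\delta\in(0,1]$, a *$\delta$-net* is a subset of $\operatorname{dom}R$ that contains, for every $\beta\in\operatorname{dom}R$, a point $\beta'$ with $\|X(\beta-\beta')\|\le\delta M\sqrt n$. Let $\mathcal N(\delta)$ be the least size of a $\delta$-net. The usual volume argument in the range of $X$ gives $\mathcal N(\delta)\le(3/\delta)^r$.

**Proposition 2.2.** For every $\delta\in(0,1]$,

$$\mathbb EZ_i\le C\gamma M^2\Big(\frac{\eta_i\ln(2\mathcal N(\delta))}{n}+\delta\sqrt{\eta_i}+\delta^2\Big).$$

**Proof.** Let $\lambda:=1/(256\gamma\sigma_i^2)$. Let $u'=u(\beta')$, with $\beta'$ in a smallest $\delta$-net. Since $\|u'\|_\infty\le2\gamma M$, Proposition 2.1 applies to $\pm\lambda u'$ and gives

$$\mathbb E\exp\Big(\lambda\Big[\pm\langle u',z^i\rangle-\frac{\|u'\|^2}{32\gamma}\Big]\Big)\le1 .$$

By Jensen's inequality, the maximum of the bracket over the net and both signs has expectation at most $\lambda^{-1}\ln(2\mathcal N(\delta))$.

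For any $u=u(\beta)$ there is such a $u'$ with $\|u-u'\|\le\gamma\delta M\sqrt n$, and

$$|\langle u,z^i\rangle|-\frac{\|u\|^2}{16\gamma}\le|\langle u',z^i\rangle|-\frac{\|u'\|^2}{32\gamma}+\|u-u'\|\,\|z^i\|+\frac{\|u-u'\|^2}{16\gamma}.$$

The claim follows because $\mathbb E\|z^i\|\le C\sigma_i\sqrt n$. ∎

## 3 Convergence Guarantees

Let $K:=kb/n$ be the number of passes made in $k$ iterations. Put

$$\Lambda_q(K):=\min\{(4-q)^{-1},\ \ln K\},$$

with $\Lambda_4(K)=\ln K$. Our main result is the following.

**Theorem 3.1.** Consider Algorithm 1 with the standard step-sizes, under Assumptions 1.1 and 1.2. For all $K\ge2$,

$$\mathbb E[P(\bar\beta^k)-P^*]\le C\left(\frac{\gamma M^2}{K^2}+\frac{HM^q\,\Lambda_q(K)}{K^{q/2}}+\frac{\gamma M^2\,(b+r\ln K)}{nK}\right).$$

The algorithm uses none of $\gamma$, $H$, $q$, $M$ or $r$. For $q=4$ and $b\le r$, the rate is $O(K^{-2}\ln K)$ throughout the first $n/r$ passes. After that, the bound improves on $1/K$ by a factor of order $n/(r\ln K)$.

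**Corollary 3.1.** Let $q=4$ and $A:=(\gamma M^2+HM^4)/\varepsilon\ge2$. With $b=\min\{n,\ r+\lceil n/\sqrt A\rceil\}$, Algorithm 1 reaches expected error $\varepsilon$ using $O(A\ln A)$ oracle calls and $O((n\sqrt A+rA)\ln A)$ sample gradients.

**Proof.** Take $K$ to be a sufficiently large constant multiple of $(\sqrt A+rA/n)\ln A$. Note that $b$ is within a factor $2$ of $r+n/\sqrt A$. ∎

**Remark 3.1.** The proof uses $r\ln K$ only as a bound on $\ln(2\mathcal N(K^{-3/2}))$. Suppose that $\operatorname{dom}R$ is a polytope with $\nu\ge2$ vertices. Averaging $\lceil\delta^{-2}\rceil$ independent random vertices with mean $\beta$ gives $\mathcal N(\delta)\le\nu^{\lceil\delta^{-2}\rceil}$, which is Maurey's argument. So $r\ln K$ may be replaced by $K^3\ln\nu$. For an $\ell_1$ ball, with $q=4$ and $b=1$, the accelerated rate therefore holds while $K^4\ln(2p)\le n$, even if $p\gg n$.

The idea of the proof is as follows. The offsets have size $K^{-1/2}$, so they can change the objective by order $1/K$. However, they change it by almost the same amount at $\beta^i$ and at $\beta^*$. The discrepancy is governed by the difference in curvature between these two points. The first of the three propositions below, proved in Appendix A.2, bounds this difference by a Bregman distance.

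**Proposition 3.1.** Let $l$ be one of the losses, let $\sigma>0$, and put $\omega:=H\sigma^{q-2}$. For all $a,a'$ and almost all $t$,

$$|\ddot l(a+t)-\ddot l(a'+t)|\le\frac{16}{\sigma}\sqrt{\omega\,D_l(a',a)}+33\,\omega\Big(1+\frac{t^2}{\sigma^2}\Big).$$

Let $R_0:=R(0)$ and $R_{i+1}:=(1-\tau_i)R_i+\tau_iR(\tilde\beta^i)$. We define a perturbed error, an unperturbed error and a noise level:

$$V_i:=\tfrac1n\big[L(X\beta^i+z^i)-L(s^*+z^i)\big]+R_i-R(\beta^*),$$

$$U_i:=\tfrac1n\big[L(X\beta^i)-L(s^*)\big]+R_i-R(\beta^*),$$

$$\Theta_i:=H\sigma_i^q+\gamma M^2\tau_i+\mathbb EZ_i .$$

**Proposition 3.2.** For all $i\ge0$:

1. $\mathbb EV_{i+1}\le(1-\tau_i)\mathbb EV_i+C\tau_i\Theta_i$.
2. $\mathbb EU_i\le\mathbb EV_i+\frac1{4n}\mathbb ED_L(X\beta^i,s^*)+C\Theta_i$.

**Proof.** We drop the index $i$ from $s,z,g,\tau,\eta,\sigma$. Put $\hat s:=s^*+z$ and

$$\psi_j(t):=l_j(x_j^T\beta^i+t)-l_j(s_j^*+t).$$

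Let $u_j:=\dot\psi_j(0)$, so that $u=u(\beta^i)$. Let $\Psi_j$ be the essential supremum of $|\ddot\psi_j(t)|$ over $|t|\le|z_j|+2\sigma$. Note that $\Psi_j\le\gamma$. Finally, put

$$D_j:=D_{l_j}(\hat s_j,s_j),\qquad D_j^*:=D_{l_j}(x_j^T\beta^i,s_j^*),\qquad Y_j:=1+z_j^2/\sigma^2 .$$

Proposition 2.1 gives $\mathbb EY_j^2\le C$.

Apply Proposition 3.1 to the pair $(s_j,\hat s_j)$ with shift $t-z_j$, and to the pair $(s_j^*,x_j^T\beta^i)$ with shift $t$. With $\underline D_j:=\min\{D_j,D_j^*\}$, this gives

$$\Psi_j\le16\sigma^{-1}(\omega\underline D_j)^{1/2}+C\omega Y_j .$$

Since $\sigma^2\omega=H\sigma^q$, the arithmetic-geometric mean inequality yields

$$2(\sigma^2+z_j^2)\Psi_j\le\tfrac12\underline D_j+CH\sigma^qY_j^2.\tag{5}$$

*Proof of (1.).* Let $h:=s^{i+1}-s$ and $v:=X(\tilde\beta^i-\beta^i)=g+z$. Then $z^{i+1}=z+h-\tau v$ and $|v_j|\le2M$. Also,

$$|h_j|\le2\sigma,\qquad \mathbb E_ih_j=\tau g_j,\qquad \mathbb E_i|h_j|\le2M\tau,\qquad \mathbb E_ih_j^2\le4\tau\sigma^2 .$$

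Convexity and then smoothness of $l_j$ give

$$\begin{aligned}l_j(s_j+h_j)-l_j(\hat s_j+h_j-\tau v_j)&\le\psi_j(z_j+h_j)+\tau v_j\,\dot l_j(\hat s_j+h_j)\\&\le\psi_j(z_j+h_j)+\tau v_j\,\dot l_j(\hat s_j)+2\gamma M\tau|h_j| .\end{aligned}$$

Taylor's formula gives

$$\mathbb E_i\psi_j(z_j+h_j)\le\psi_j(z_j)+\tau g_j\dot\psi_j(z_j)+2\tau\sigma^2\Psi_j .$$

Since $\dot\psi_j(z_j)=\dot l_j(s_j)-\dot l_j(\hat s_j)$, the first-order terms combine as

$$g_j\dot\psi_j(z_j)+v_j\dot l_j(\hat s_j)=v_j\dot l_j(s_j)-z_j\dot\psi_j(z_j).$$

Now compare $\tilde\beta^i$ with $\beta^*$ in the oracle problem. Because $X(\beta^*-\beta^i)=\hat s-s$,

$$\begin{aligned}\tfrac1n\langle\nabla L(s),v\rangle+R(\tilde\beta^i)-R_i&\le\tfrac1n\langle\nabla L(s),\hat s-s\rangle+R(\beta^*)-R_i\\&=-V_i-\tfrac1n\sum_jD_j .\end{aligned}$$

The last four displays together give

$$\mathbb E_iV_{i+1}\le(1-\tau)V_i+4\gamma M^2\tau^2+\frac\tau n\sum_j\big[-D_j-z_j\dot\psi_j(z_j)+2\sigma^2\Psi_j\big].\tag{6}$$

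We have $|\dot\psi_j(z_j)-u_j|\le|z_j|\Psi_j$. Hence (1) and $\Psi_j\le\gamma$ imply $u_j^2\le4\gamma D_j+2\gamma z_j^2\Psi_j$. By the definition of $Z_i$,

$$-\sum_jz_j\dot\psi_j(z_j)\le nZ_i+\sum_j\Big[\frac{u_j^2}{16\gamma}+z_j^2\Psi_j\Big]\le nZ_i+\sum_j\Big[\frac{D_j}4+2z_j^2\Psi_j\Big].$$

By (5), the sum in (6) is therefore at most $nZ_i+CH\sigma^q\sum_jY_j^2$. Taking expectations proves (1.).

*Proof of (2.).* By Taylor's formula, the definition of $Z_i$, and (1),

$$\begin{aligned}n(U_i-V_i)=\sum_j[\psi_j(0)-\psi_j(z_j)]&\le-\langle u,z\rangle+\tfrac12\sum_jz_j^2\Psi_j\\&\le nZ_i+\sum_j\big[\tfrac18D_j^*+\tfrac12z_j^2\Psi_j\big].\end{aligned}$$

Apply (5) and take expectations. ∎

**Proposition 3.3.** With $\pi:=\pi_{k+1}$,

$$(1-\pi)\,\mathbb E[P(\bar\beta^k)-P^*]\le C\Big(\pi\gamma M^2+\Theta_{k+1}+\sum_{t\le k}\rho_{t,k+1}\Theta_t\Big).$$

**Proof.** Write $G:=P(\bar\beta^k)-P^*$, and note that $V_0=P(0)-P^*$. Unrolling part (1.) of Proposition 3.2 gives

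$$\mathbb EV_{k+1}\le\pi V_0+C\sum_{t\le k}\rho_{t,k+1}\Theta_t .$$

By Lemma 2.1, $\beta^{k+1}=(1-\pi)\bar\beta^k+\pi\cdot0$. Convexity of $R$ gives $R_{k+1}\ge(1-\pi)R(\bar\beta^k)+\pi R(0)$. Smoothness of $L$ gives

$$L(X\beta^{k+1})\ge(1-\pi)L(X\bar\beta^k)+\pi L(0)-\tfrac12\pi\gamma nM^2 .$$

Therefore

$$U_{k+1}\ge(1-\pi)G+\pi V_0-\tfrac12\pi\gamma M^2 .$$

Convexity of $D_L(\cdot,s^*)$ and (2) give

$$\tfrac1nD_L(X\beta^{k+1},s^*)\le(1-\pi)G+\tfrac12\pi\gamma M^2 .$$

Insert these bounds on $V_{k+1}$, $U_{k+1}$ and $D_L$ into part (2.) of Proposition 3.2. The terms $\pi V_0$ cancel, and $\frac14(1-\pi)\mathbb EG$ moves to the left side. ∎

**Proof of Theorem 3.1.** By (3), $\pi_{k+1}\le4/(K+2)^2\le1/4$ and $\rho_{t,k+1}\le2T_t/(mK)^2$. Also $\eta_t\le2m/T_t$ and $\eta_{k+1}\le2/K$. So for $0\le a\le2$,

$$\begin{aligned}\eta_{k+1}^a+\sum_{t\le k}\rho_{t,k+1}\eta_t^a&\le\frac C{K^a}+\frac C{K^2}\int_1^{K+2}x^{1-a}\,dx\\&\le\frac C{K^a}\min\Big\{\frac1{2-a},\ \ln K\Big\}.\end{aligned}\tag{7}$$

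Take $\delta=K^{-3/2}$ in Proposition 2.2. Then $\ln(2\mathcal N(\delta))\le Cr\ln K$. Since $\tau_t=\eta_tb/n$,

$$\Theta_t\le HM^q\eta_t^{q/2}+C\gamma M^2\Big(\eta_t\,\frac{b+r\ln K}n+K^{-3/2}\sqrt{\eta_t}+K^{-3}\Big).$$

Now use Proposition 3.3 together with (7) for $a=q/2,\ 1,\ 1/2$ and $0$. ∎

### 3.1 Sharper guarantees for least squares

**Theorem 3.2.** Let $l_j(s)=\frac12(s-y_j)^2$ for all $j$. With the standard step-sizes and $K\ge2$,

$$\mathbb E[P(\bar\beta^k)-P^*]\le CM^2\Big(\frac1{K^2}+\frac{b+r}{nK}\Big).$$

With a constant step-size $\eta\in(0,1]$ and $\eta K\ge1$,

$$\mathbb E[P(\bar\beta^k)-P^*]\le CM^2\Big(e^{-\eta K}+\eta\,\frac{b+r}n\Big).$$

For $b\le r$ and $\varepsilon\le M^2/2$, the choice $\eta=\min\{1,\ cn\varepsilon/(rM^2)\}$ thus reaches error $\varepsilon$ with $O((n+rM^2/\varepsilon)\ln(M^2/\varepsilon))$ sample gradients.

**Proof.** Here $\gamma=1$ and $H=0$, and $u(\beta)$ lies in the range of $X$. Let $\Pi$ be the orthogonal projector onto that range. Then $Z_i\le4\|\Pi z^i\|^2/n$. Lemma A.1, applied to the square of each coordinate, gives

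$$\mathbb E_t\|\Pi\zeta^t\|^2\le m\sum_j\Pi_{jj}(g_j^t)^2\le4mM^2r .$$

Martingale increments are orthogonal, so (4) yields $\mathbb EZ_i\le32M^2\eta_ir/n$. Hence $\Theta_i\le CM^2\eta_i(b+r)/n$. Apply Proposition 3.3, using (7) for the standard step-sizes and $\pi_{k+1}\le e^{-\eta K}$ for the constant one. ∎

## 4 Lower Bounds and Comparison with the Duality Gap

In this section $b=1$, $n\ge6$, and the step-sizes are standard. Thus $K=k/n$. The certificate in [12] is $P(\bar\beta^k)-D(\bar w^k)$, where

$$D(w):=-R^*\big(-\tfrac1nX^Tw\big)-\tfrac1n\sum_jl_j^*(w_j),\qquad \bar w^k:=\frac{\sum_{i\le k}T_i\nabla L(s^i)}{\sum_{i\le k}T_i},$$

and $R^*$ and $l_j^*$ are convex conjugates.

**Theorem 4.1.** There are instances with $\gamma,M,H\le C$, not depending on $k$, such that the following hold for all $K$ above an absolute constant.

1. For each $r\le n$, a least squares instance of rank $r$ has $\mathbb E[P(\bar\beta^k)-P^*]\ge c\,r/(nK)$.
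2. For each $q\in[2,4]$, a rank-one instance of order $q$ has $\mathbb E[P(\bar\beta^k)-P^*]\ge cK^{-q/2}$ whenever $n\ge K^{q/2-1}$.
3. A rank-three instance with $q=4$ and infinitely differentiable losses has $\mathbb E[P(\bar\beta^k)-P^*]\ge cK^{-2}\ln K$.
4. A rank-one least squares instance has $\mathbb E[P(\bar\beta^k)-D(\bar w^k)]\ge c/K$.

**Remark 4.1.** If $n<K^{q/2-1}$, the bound in (1.) already exceeds $cK^{-q/2}$. So for fixed $q$ and $r\ge3$, the worst-case error is at least of order

$$\Lambda_q(K)K^{-q/2}+\frac r{nK}.$$

This matches Theorem 3.1 except for the factor $\ln K$ that multiplies $r$. We do not know whether that factor is needed. Part (3.) shows that further smoothness does not improve the rate. On the instance in (4.), Theorem 3.2 bounds the primal error by $C(K^{-2}+1/(nK))$, so the certificate overstates it by a factor of at least $c\min\{K,n\}$.

In all four instances $R$ is an indicator function. On a coordinate constrained to $[-1,1]$, the oracle returns $+1$ if the corresponding entry of $d^i$ is nonpositive, and $-1$ otherwise. We need two propositions.

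**Proposition 4.1.** Let $M\le2$ and $K_1\ge2$. Suppose that $\mathbb E|g_j^t|\ge1/2$ for all $t\ge K_1n$ and all $j$ in a set $J$. Then for $i\ge2K_1n$, $j\in J$ and $j'\ne j$,

$$\mathbb E(z_j^i)_+\ge c\sqrt{n/i},\qquad \mathbb E(z_j^i-z_{j'}^i)^2\ge c\,n/i .$$

The second bound also holds for $\bar z^i:=\sum_{u\le i}T_uz^u/\sum_{u\le i}T_u$. The constant $c$ does not depend on $K_1$.

**Proof.** Direct computation gives $\mathbb E_t(\zeta_j^t)^2=(n-1)(g_j^t)^2$ and

$$\mathbb E_t(\zeta_j^t-\zeta_{j'}^t)^2=n\big[(g_j^t)^2+(g_{j'}^t)^2\big]-(g_j^t-g_{j'}^t)^2\ge(n-2)(g_j^t)^2 .$$

By (3), for $i/2\le t\le3i/4$ the coefficient of $\zeta^t$ is at least $c/i$, both in $z^i$ and in $\bar z^i$. Orthogonality of the increments gives the two second-moment bounds, and also $\mathbb E(z_j^i)^2\ge cn/i$. Since $z_j^i$ has mean zero, Hölder's inequality and Proposition 2.1 give

$$2\,\mathbb E(z_j^i)_+=\mathbb E|z_j^i|\ge\frac{(\mathbb E(z_j^i)^2)^{3/2}}{(\mathbb E(z_j^i)^4)^{1/2}}\ge c\sqrt{n/i}.\qquad∎$$

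**Proposition 4.2.** Let $R$ be the indicator of $[-1,1]^p$, let $\gamma\le1$, and let each $x_j$ be a coordinate vector or zero. If $K\ge20$, then every coordinate $\ell$ satisfies $|d_\ell^{k+1}|\le8/k$ or $|\beta_\ell^{k+1}|\ge1/3$.

**Proof.** We have $\tilde\beta_\ell^i\,d_\ell^i\le0$. For $i\ge k/2$, iteration $i$ moves $d_\ell$ in the direction of $\tilde\beta_\ell^i$, by an amount between $0$ and $2\eta_i/n\le8/k$. Suppose that $\tilde\beta_\ell^i$ changes sign during $k/2\le i\le k$. Then $|d_\ell|\le8/k$ just after the change, and this bound persists.

Otherwise $\tilde\beta^i_\ell$ is constant on this range. By (3), these iterations carry weight at least $2/3$ in $\beta^{k+1}$. Hence $|\beta_\ell^{k+1}|\ge1/3$. ∎

**Proof of Theorem 4.1.** We first describe the instances. Each has $\beta^*=0$.

*Instance 1.* Take the region $[-1,1]^r$ and $l_j(s)=s^2/2$. Let $x_j=e_j$ for $j\le r$, and $x_j=0$ otherwise. Put $J=\{1,\dots,r\}$.

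*Instance 2.* Take the region $[-1,1]$, all $x_j=1$, and $J=\{1,\dots,n\}$. The common loss $l$ has $l(0)=\dot l(0)=0$ and

$$\ddot l(s)=\frac{|s|^{q-2}}{1+s^2}\quad(s>0),\qquad \ddot l(s)=\theta\,\frac{|s|^{q-2}}{1+s^2}\quad(s<0).$$

Here $\theta\in(0,1]$ is an absolute constant chosen below. We may take $\gamma=1$ and $H=C$. Indeed, for $|a|\le2|t|$, Assumption 1.2 follows from $\ddot l(s)\le|s|^{q-2}$. For $|a|>2|t|$, it follows from $|l^{(4)}(s)|\le C|s|^{q-4}$. On $[-1,1]$ we have

$$\dot l(s)\ge\tfrac16s_+^{q-1}-\theta|s|^{q-1},\qquad l(s)\ge\tfrac\theta{24}|s|^q.\tag{8}$$

*Instance 3.* Take the region $\{\beta\in\mathbb R^3:|\beta_1|\le1,\ \beta_2^2\le\beta_3\le1/64\}$. Choose disjoint sets $J_+$ and $J_-$ of $\lfloor n/3\rfloor$ samples each, and put $J=J_+\cup J_-$. For $j\in J_\pm$, let $x_j=(1,\pm1,0)$ and $l_j(s)=s^2/2\pm s^3/12$ on $|s|\le9/8$. Extend these losses smoothly, with $1/4\le\ddot l_j\le2$ and bounded fourth derivative. The remaining samples have $x_j=(0,0,1)$ and $l_j(s)=(s+1)^2/2$. On the feasible region,

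$$P(\beta)-P^*\ge c\beta_1^2+\beta_3/3.\tag{9}$$

*Instance 4.* This is Instance 2 with the loss replaced by $s^2/2$.

Next we check the hypothesis of Proposition 4.1. Each $j\in J$ is attached to one coordinate $\ell$ constrained to $[-1,1]$, and

$$|g_j^t|\ge\tfrac34-|\beta_\ell^t|-|z_j^t| .$$

As $t/n\to\infty$, Proposition 2.1 gives $\mathbb E|z_j^t|\to0$, uniformly in $n$. We also have $|\beta^t_\ell|\le|\bar\beta^{t-1}_\ell|$. In Instances 2, 3 and 4, Theorem 3.1 with (8) and (9) therefore gives $\mathbb E|\beta_\ell^t|\to0$, uniformly in $n$ and $q$. In Instance 1, the law of $\beta_\ell^t$ depends on neither $\ell$ nor $r$, so Theorem 3.2 with $r=n$ gives the same conclusion. Thus Proposition 4.1 applies, with $K_1$ depending at most on $\theta$. In particular, for large $K$,

$$\mathbb E(z_j^{k+1})_+\ge c_1K^{-1/2}\qquad(j\in J),\tag{10}$$

where $c_1>0$ does not depend on $\theta$.

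*Proof of (1.).* Here $d_j=s_j/n$ for $j\le r$. Proposition 4.2 gives $|s_j^{k+1}|\le8/K+3|\beta_j^{k+1}|$, and hence $|z_j^{k+1}|\le8/K+4|\beta_j^{k+1}|$. By (10), $\mathbb E|\bar\beta_j^k|\ge cK^{-1/2}$. Since $P(\beta)-P^*=\|\beta\|^2/(2n)$, the claim follows.

*Proof of (2.).* Suppose that $(\mathbb E|\beta^{k+1}|^q)^{1/q}\le\frac12c_1K^{-1/2}$. We have $s_j^{k+1}=\beta^{k+1}+z_j^{k+1}$. By (10), Jensen's inequality and Proposition 2.1,

$$\mathbb E(s_j^{k+1})_+^{q-1}\ge c_2K^{-(q-1)/2},\qquad \mathbb E|s_j^{k+1}|^{q-1}\le C_2K^{-(q-1)/2},$$

where $c_2\le C_2$ do not depend on $\theta$. Choose $\theta=c_2/(12C_2)$. Then (8) gives

$$\mathbb Ed^{k+1}\ge\tfrac{1}{12}c_2K^{-(q-1)/2}.$$

On the other hand, $|d^{k+1}|\le1$ and $k=nK\ge K^{q/2}$. Proposition 4.2 and Markov's inequality give

$$\mathbb Ed^{k+1}\le8/k+3^q\,\mathbb E|\beta^{k+1}|^q\le CK^{-q/2}.$$

These bounds conflict for large $K$. Hence $\mathbb E|\bar\beta^k|^q\ge\mathbb E|\beta^{k+1}|^q\ge cK^{-q/2}$, and (8) finishes the argument.

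*Proof of (3.).* We have $d_3^i\in[1/3,2]$ and $|d_2^i|\le C$. The oracle therefore returns

$$\tilde\beta_3^i=(\tilde\beta_2^i)^2,\qquad |\tilde\beta_2^i|=\min\Big\{\frac18,\ \frac{|d_2^i|}{2d_3^i}\Big\}\ge c|d_2^i| .$$

Since $\mathbb Ez^i=0$, the form of the losses gives

$$\mathbb Ed_2^i=\frac{2|J_+|}n\,\mathbb E\beta_2^i+\frac1{4n}\sum_{j\in J}\mathbb E(s_j^i)^2 .$$

For $j,j'\in J_+$ we have $s_j^i-s_{j'}^i=z_j^i-z_{j'}^i$. Averaging Proposition 4.1 over such pairs shows that the last term is at least $cn/i$ when $i\ge2K_1n$. For these $i$,

$$\mathbb E|\tilde\beta_2^i|+\mathbb E|\beta_2^i|\ge cn/i .$$

By (3), $\sum_{i>t}\rho_{t,i}\le2$, so $\sum_{i\le k}\mathbb E|\beta_2^i|\le2\sum_{i\le k}\mathbb E|\tilde\beta_2^i|$. It follows that $\sum_{i\le k}\mathbb E|\tilde\beta_2^i|\ge cn\ln K$ for large $K$. By the Cauchy–Schwarz inequality,

$$\sum_{i\le k}T_i\,\mathbb E\tilde\beta_3^i\ge\frac{\big(\sum_{i\le k}\mathbb E|\tilde\beta_2^i|\big)^2}{\sum_{i\le k}1/T_i}\ge cn^2\ln K .$$

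Divide by $\sum_{i\le k}T_i\le Ck^2$ to obtain $\mathbb E\bar\beta_3^k\ge cK^{-2}\ln K$. Now use (9).

*Proof of (4.).* Here $P\ge0$ and $D(w)\le-\|w\|^2/(2n)$. Also $\bar w_j^k-\bar w_{j'}^k=\bar z_j^k-\bar z_{j'}^k$. Averaging Proposition 4.1 over all pairs gives $\mathbb E\|\bar w^k\|^2/n\ge c/K$. ∎

## Appendix

### A.1 Sampling without replacement

**Lemma A.1 (Hoeffding [8, Theorem 4]).** Let $W$ be the sum of $b$ values drawn uniformly without replacement from a finite list of real numbers. Let $W'$ be the corresponding sum drawn with replacement. Then $\mathbb E\phi(W)\le\mathbb E\phi(W')$ for every convex $\phi:\mathbb R\to\mathbb R$.

### A.2 Proof of Proposition 3.1

Let $\varphi$ be the convolution of $\ddot l$ with the triangular density $(\sigma-|x|)_+/\sigma^2$. Then $0\le\varphi\le\gamma$ and $\dot\varphi$ is Lipschitz. Almost everywhere,

$$\ddot\varphi(x)=\sigma^{-2}\big[\ddot l(x+\sigma)-2\ddot l(x)+\ddot l(x-\sigma)\big].$$

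Assumption 1.2 and the symmetry of the density give, almost everywhere,

$$|\ddot\varphi|\le\kappa:=\omega/\sigma^2,\qquad|\varphi-\ddot l|\le\omega/2 .$$

If $\omega=0$, then $\varphi$ is affine and bounded, hence constant, and there is nothing to prove. Assume that $\omega>0$.

For all $x$ and $y$ we have $0\le\varphi(x+y)\le\varphi(x)+\dot\varphi(x)y+\kappa y^2/2$. Minimizing over $y$ gives Glaeser's inequality $\dot\varphi^2\le2\kappa\varphi$. Hence $\sqrt{\varphi+\epsilon}$ is $\sqrt\kappa$-Lipschitz for every $\epsilon>0$, and so is $\sqrt\varphi$.

Let $\mu$ be the larger of $\sqrt{\varphi(a+t)}$ and $\sqrt{\varphi(a'+t)}$. Then

$$F:=|\varphi(a+t)-\varphi(a'+t)|\le\min\{\mu^2,\ 2\mu\sqrt\kappa\,|a-a'|\}.$$

If $\mu\le4\sqrt\kappa(\sigma+|t|)$, this gives $F\le32\,\omega(1+t^2/\sigma^2)$.

Otherwise put $\lambda:=\min\{|a-a'|,\ \mu/(4\sqrt\kappa)\}$, so that $F\le4\sqrt\kappa\,\mu\lambda$. Consider the segment between $a$ and $a'$. Let $I$ be its subinterval of length $\lambda$ at the endpoint whose shift by $t$ attains $\mu$. On $I$ we have

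$$\sqrt\varphi\ge\mu-\sqrt\kappa(|t|+\lambda)\ge\mu/2 .$$

Since $\mu^2>16\omega$, it follows that $\ddot l\ge\mu^2/8$ almost everywhere on $I$. Therefore

$$D_l(a',a)\ge\int_I|a'-x|\,\ddot l(x)\,dx\ge\frac{\mu^2\lambda^2}{16},$$

and so $F\le16\sqrt{\kappa D_l(a',a)}$.

In both cases, replacing $\varphi$ by $\ddot l$ changes $F$ by at most $\omega$, for almost all $t$. ∎
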